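# VECTOR EQUILIBRIUM PROBLEMS WITH DISCONTINUOUS ORDERING CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The classical existence theorems for vector equilibria with a moving cone $C(x)\subset Y$ require $x\mapsto Y\setminus\operatorname{int}C(x)$ to have a closed graph. We replace this by the weaker requirement that the variable order admit a jointly lower semicontinuous utility function. Under semicontinuity, concavity and coercivity assumptions on the bifunction, this gives solutions on convex subsets of any Hausdorff topological vector space when $Y=\mathbb R^m$. For general $Y$ it does so when the feasible set is finite-dimensional, or under either of two countability conditions, one of which contains the classical case. For semialgebraic ordering structures on $\mathbb R^m$, the requirement is necessary and sufficient for solvability under all continuous changes of variable.

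**KEY WORDS.** Vector Equilibrium Problems, Variable Ordering Structures, Vector Variational Inequalities, Vietoris–Begle Theorem, Semialgebraic Maps.

**AMS classification.** 49J40, 90C29, 47H04, 55M20

## 1. INTRODUCTION

Throughout, $K$ is a nonempty convex subset of a real Hausdorff topological vector space $X$, and $Y$ is a real topological vector space. A *cone map* $C:K\rightrightarrows Y$ assigns to each point a closed convex cone which has nonempty interior and is different from $Y$. For $f:K\times K\to Y$, the *Vector Equilibrium Problem* asks for a point $y\in K$ with
$$f(y,x)\notin\operatorname{int}C(y),\qquad\forall x\in K.\tag{1.1}$$
We use the sign convention of Ansari [1]. Three familiar problems have this form.

(i) With $f(y,x)=\langle T(y),x-y\rangle$ and $T:K\to L(X,Y)$, we get the Vector Variational Inequality [3, 9].

(ii) With $f(y,x)=\phi(x)-\phi(y)$, we get vector optimization under a variable ordering structure [6].

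(iii) With $Y=\mathbb R$ and $C(y)=\mathbb R_-$, we get the Equilibrium Problem of Blum and Oettli [2].

Ansari [1, Theorems 1 and 2] solved (1.1) for bifunctions continuous in the first argument, and for sums of such a bifunction and a monotone one. As in Chen [3], the cones are subject to the condition
$$z\mapsto Y\setminus\operatorname{int}C(z)\quad\text{has a closed graph.}\tag{1.2}$$
For a fixed cone, the hypotheses on sums have been refined in [12–14, 20]. Abstract existence theorems assume closed sections [11], transfer closedness [21], or the continuous inclusion property [10]. Under each of these last three hypotheses, a point that can be strictly improved has a neighbourhood of such points. When the cone jumps, this can fail even for affine $f$.

We replace (1.2) by the existence of a *separator*. This is a closed-graph map whose values are cones, not necessarily convex, which lie between $-C(z)$ and $Y\setminus\operatorname{int}C(z)$ and are stable under subtraction of $C(z)$. Condition (1.2) is the case in which the largest candidate works. Assuming a separator, and semicontinuity, diagonal concavity and coercivity of $f$, we solve (1.1) in the following cases:

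- $Y=\mathbb R^m$, with no other condition on $C$ or $X$ (Theorem 1);
- $Y$ is arbitrary, and either $K$ is finite-dimensional or one of two countability conditions holds (Theorem 2).

Theorem 3 treats sums with a monotone term in the same cases. Theorems 2 and 3 contain Theorems 1 and 2 of [1], respectively.

Sect. 2 collects the tools and Sect. 3 proves these results. Sect. 4 shows that a semialgebraic ordering structure has a separator exactly when it gives solvable problems under every continuous change of variable. It also shows that our hypothesis cannot be reduced to (1.2) by enlarging the cones, and that Theorem 1 fails for infinite-dimensional $Y$. Sect. 5 gives an application to variational inequalities.

## 2. PRELIMINARIES

A *cone* is a nonempty set stable under multiplication by all $\lambda\ge0$. We put $P=\bigcap_{z\in K}C(z)$, which may be $\{0\}$. The first definition applies to cone maps on any topological space.

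**Definition 1.** A map $W:K\rightrightarrows Y$ is a *separator* of $C$ iff its graph is closed in $K\times Y$ and every $W(z)$ is a cone with
$$W(z)\ne Y,\qquad W(z)-C(z)\subseteq W(z).$$

**Definition 2.** A function $q:K\to Y$ is *$C$-lower semicontinuous* (for short, $C$-l.s.c.) iff, for each $z\in K$ and each neighbourhood $V$ of $0$, we have $q(z')\in q(z)+V+C(z')$ for all $z'$ near $z$.

Continuous functions are $C$-l.s.c., and so are nonnegative linear combinations of $C$-l.s.c. functions.

**Definition 3** [1]. For a convex cone $C_0$, we call $q:K\to Y$ a *$C_0$-function* iff $q(\sum t_ix_i)-\sum t_iq(x_i)\in C_0$ for every convex combination $\sum t_ix_i$ of points of $K$.

**Definition 4.** The bifunction $f$ is *coercive* iff there are a nonempty compact set $D\subseteq K$ and a nonempty compact convex set $B\subseteq K$ such that
$$\forall z\in K\setminus D\quad\exists x\in\operatorname{conv}(B\cup\{z\}):\quad f(z,x)\in\operatorname{int}C(z).$$

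This is a condition of Fan's type [8]. The one in [1] implies it with $B=D$.

**Lemma 1.**

(i) Let $W$ be a separator. If $v\notin W(z)$, $\lambda>0$ and $c\in C(z)$, then $\lambda v+c\notin W(z)$. Moreover, $-C(z)\subseteq W(z)\subseteq Y\setminus\operatorname{int}C(z)$.

(ii) Under (1.2), $Y\setminus\operatorname{int}C$ is a separator. If $C$ has a closed graph, then $-C$ is a separator.

(iii) $C$ has a separator iff there is a lower semicontinuous $\varphi:K\times Y\to\mathbb R$ such that
$$\varphi(z,v+c)\ge\varphi(z,v)\quad(v\in Y,\ c\in C(z)),\qquad \varphi(z,0)=0<\varphi(z,c)\quad(c\in\operatorname{int}C(z)).$$

**Proof.** (i) The first assertion and the first inclusion follow from the definition. If $v\in W(z)\cap\operatorname{int}C(z)$, then the cone $W(z)$ contains the neighbourhood $v-C(z)$ of $0$, and so equals $Y$.

(ii) Use $\operatorname{int}C(z)+C(z)\subseteq\operatorname{int}C(z)$ and $C(z)+C(z)\subseteq C(z)$.

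(iii) Given $W$, let $\varphi$ be $0$ on its graph and $1$ elsewhere. Given $\varphi$, take $W(z)=\{v:\varphi(z,\lambda v)\le0\ \ \forall\lambda\ge0\}$. □

Semicontinuous scalarizations of moving cones, built from the Gerstewitz functional, were studied by Chen, Yang and Yu [4]. In (iii), $\varphi(z,\cdot)$ need be neither convex nor concave.

We write $H^*$ for Alexander–Spanier cohomology with rational coefficients. It agrees with singular cohomology on manifolds. For compact Hausdorff spaces it has the following properties [18, Ch. 6].

- *Continuity.* The cohomology of the intersection of a downward directed family of compact sets is the direct limit of their cohomologies.
- *Vietoris–Begle theorem.* A continuous surjection with contractible fibres induces isomorphisms.
- *Strong excision.* $H^*(L,A)\cong H^*(L/A,\mathrm{pt})$ naturally, for closed $A\ne\emptyset$.

Let $S^m=\mathbb R^m\cup\{\infty\}$ with $m\ge1$. On a subset of a product with $S^m$, let $\alpha$ be the pull-back of a generator of $H^m(S^m)$. We call a compact subset *inessential* iff $\alpha$ vanishes on it. Closed subsets of inessential sets are inessential. By continuity, a downward directed family of compact sets with inessential intersection has an inessential member.

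The next two lemmas use classical ideas. The Vietoris theorem entered fixed point theory in [7], and Lemma 3 is a form of Dold's fixed point transfer [5].

**Lemma 2.** Let $L$ be compact Hausdorff and $A\subseteq L$ closed. Let $Z\subseteq L\times S^m$ be closed and contain $L\times\{\infty\}$. If $Z_A=Z\cap(A\times S^m)$ is inessential and the fibres of $Z$ over $L\setminus A$ are contractible, then $Z$ is inessential.

**Proof.** The projection $p:Z\to L$ induces an isomorphism $H^m(L,A)\to H^m(Z,Z_A)$. For $A=\emptyset$ this is the Vietoris–Begle theorem. Otherwise apply that theorem to $Z/Z_A\to L/A$.

Since $\alpha$ vanishes on $Z_A$, it comes from $H^m(Z,Z_A)$. Hence $\alpha=p^*\gamma$ for some $\gamma\in H^m(L)$. Pulling back by the section $z\mapsto(z,\infty)$ gives $\gamma=0$. □

**Lemma 3.** Let $\Delta\subset\mathbb R^d$ be nonempty, compact and convex, and let $Z\subseteq\Delta\times S^m$ be compact and inessential. Then every continuous $r:(\Delta\times S^m)\setminus Z\to\Delta$ has a point with $r(z,w)=z$.

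**Proof.** Suppose not, and put $M=\mathbb R^d\times S^m$. By continuity, $\alpha$ vanishes on an open neighbourhood $N$ of $Z$ in $M$. Choose a continuous $\theta:\Delta\times S^m\to[0,1]$ which is $0$ near $Z$ and $1$ outside $N$. For a fixed $x_0\in\Delta$, the map $\bar r=\theta r+(1-\theta)x_0$ is continuous on all of $\Delta\times S^m$. With $\pi$ the metric projection onto $\Delta$, define
$$s:M\to\mathbb R^d,\qquad s(z,w)=z-\bar r(\pi z,w).$$
Its zero set $\Phi$ lies in $N\cap(\Delta\times S^m)$.

We now work in singular cohomology. Let $\beta\in H^d(M,M\setminus\Phi)$ be the pull-back by $s$ of a generator of $H^d(\mathbb R^d,\mathbb R^d\setminus\{0\})$. The class $\alpha$ lifts to $H^m(M,N)$, and the open sets $N$ and $M\setminus\Phi$ cover $M$. Therefore $\beta\smile\alpha=0$ in $H^{d+m}(M,M\setminus\Phi)$.

Let $U$ be a closed ball about $0$ containing $\Delta$. On the pair $(M,M\setminus(U\times S^m))$, the homotopy $z-\lambda\bar r(\pi z,w)$, $0\le\lambda\le1$, joins $s$ to the first projection. So $\beta\smile\alpha$ restricts to the cross product of generators of $H^d(\mathbb R^d,\mathbb R^d\setminus U)$ and $H^m(S^m)$. This product is nonzero by the Künneth formula, a contradiction. □

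## 3. EXISTENCE RESULTS

We begin with finitely many criteria.

**Theorem 1.** Let $Y=\mathbb R^m$, and assume that:

1° the cone map $C$ has a separator $W$;

2° $f(\cdot,x)$ is $C$-l.s.c., $\forall x\in K$;

3° $\sum t_if(z,x_i)\in W(z)$ whenever $z=\sum t_ix_i$ is a convex combination of points of $K$;

4° $f$ is coercive, with sets $D$ and $B$.

Then there is $y\in D$ such that
$$f(y,x)\notin C(y)\setminus W(y),\qquad\forall x\in K.\tag{3.1}$$
In particular, $y$ solves (1.1).

Assumption 3° is a vector form of the diagonal concavity of Zhou and Chen [24]. It holds for every separator if $f(z,z)=0$ and $f(z,\cdot)$ is a $C(z)$-function for all $z$, because the sum then lies in $-C(z)$. If $W=-C$ and the cones are pointed, (3.1) excludes all of $C(y)\setminus\{0\}$.

**Proof.** *Step 1: an open set with star-shaped fibres.* A *weight* is a finitely supported function $\mu:K\to[0,\infty)$, and $\delta_x$ is the unit weight at $x$. Put $f(z,\mu)=\sum_x\mu(x)f(z,x)$ and
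$$a_\mu(z,w)=\inf_{N}\ \sup_{z'\in N}\operatorname{dist}\big(f(z',\mu)-w,\,C(z')\big),\qquad b(z,w)=\operatorname{dist}(w,W(z)),$$
where $N$ runs over the open neighbourhoods of $z$ in $K$.

By 2°, $a_\mu(z,w)\le|f(z,\mu)-w|$. The function $a_\mu$ is upper semicontinuous in $z$ and 1-Lipschitz in $w$, hence jointly upper semicontinuous. For fixed $z$ it is subadditive and positively homogeneous in $(\mu,w)$, because each $C(z')$ is a convex cone. The function $b$ is lower semicontinuous, because $W$ has a closed graph and closed balls of $\mathbb R^m$ are compact. Thus the sets
$$O_\mu=\{(z,w):a_\mu(z,w)<b(z,w)\},\qquad O(R)=\bigcup_{\operatorname{supp}\mu\subseteq R}O_\mu\quad(R\subseteq K)$$
are open in $K\times\mathbb R^m$. They have three properties.

(A) *For fixed $(z,w)$, the weights $\mu$ with $(z,w)\in O_\mu$ form a convex set.* Indeed, $a_\mu(z,w)$ is convex in $\mu$.

(B) *If $(z,w)\in O_\mu$, then $\mu\ne0$ and the barycentre $\sum\mu(x)x/\sum\mu(x)$ is different from $z$.* Some $c\in C(z)$ satisfies $|f(z,\mu)-c-w|<b(z,w)$. Hence $f(z,\mu)-c\notin W(z)$, and so $f(z,\mu)\notin W(z)$. Now use 3° and the fact that $W(z)$ is a cone.

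(C) *If $x\in R$ and $v=f(z,x)\in C(z)\setminus W(z)$, then the fibre of $O(R)$ over $z$ contains $v$ and is star-shaped about $v$.* First, $a_{\delta_x}(z,v)=0<b(z,v)$. Next, let $(z,w)\in O_\mu$ with $\operatorname{supp}\mu\subseteq R$, and let $0<\lambda\le1$. Then
$$a_{\lambda\mu+(1-\lambda)\delta_x}\big(z,\lambda w+(1-\lambda)v\big)\le\lambda a_\mu(z,w)<b(z,\lambda w)\le b\big(z,\lambda w+(1-\lambda)v\big).$$
The last inequality holds because $W(z)-(1-\lambda)v\subseteq W(z)$.

For compact $L\subseteq K$, define the compact set
$$Z(L,R)=(L\times S^m)\setminus O(R).$$
It contains $L\times\{\infty\}$, and it is the directed intersection of the sets $Z(L,F)$ with $F\subseteq R$ finite. In the situation of (C), its fibre over $z$ is contractible. Indeed, that fibre has positive distance from $v$, and the maps $w\mapsto v+(w-v)/\lambda$ contract it within itself to $\infty$ as $\lambda$ decreases from $1$ to $0$.

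*Step 2: reduction to a polytope.* Suppose that (3.1) fails for every $y\in D$. By (C) and Lemma 2 with $A=\emptyset$, the set $Z(D,K)$ is inessential. Hence $Z(D,F_0)$ is inessential for some finite $F_0\subseteq K$.

The set $L=\operatorname{conv}(B\cup F_0)$ is compact and convex. The part of $Z(L,L)$ over $A=L\cap D$ is a closed subset of $Z(D,F_0)$, so it is inessential. For $z\in L\setminus A$, assumption 4° gives $x\in L$ with
$$f(z,x)\in\operatorname{int}C(z)\subseteq C(z)\setminus W(z).$$
By (C) and Lemma 2, $Z(L,L)$ is inessential. So is $Z(L,F)$ for some nonempty finite $F\subseteq L$, and therefore so is $Z(\Delta,F)$, where $\Delta=\operatorname{conv}F\subseteq L$.

*Step 3: the contradiction.* Since $X$ is Hausdorff, $\Delta$ carries its Euclidean topology. The metrizable space $(\Delta\times S^m)\setminus Z(\Delta,F)$ is covered by the open sets $O_\mu$ with $\operatorname{supp}\mu\subseteq F$. A partition of unity and (A) give a continuous map $(z,w)\mapsto\mu(z,w)\in[0,\infty)^F$ on this space with $(z,w)\in O_{\mu(z,w)}$. By (B), the barycentre $r(z,w)\in\Delta$ of $\mu(z,w)$ is defined, continuous, and never equal to $z$. This contradicts Lemma 3.

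The last assertion of the theorem follows from Lemma 1(i). □

For general $Y$ some further assumption is needed (Example 2). Under each of the following ones, 3° can also be weakened.

**Theorem 2.** Let $Y$ be any topological vector space. Assume 1°, 2° and 4° of Theorem 1, and:

3′ $\operatorname{conv}\{f(z,x_1),\dots,f(z,x_n)\}$ meets $W(z)$ whenever $x_1,\dots,x_n\in K$ and $z\in\operatorname{conv}\{x_1,\dots,x_n\}$.

Assume also one of the following:

(a) $K$ is a countable union of closed subsets $K_n$ such that the restriction of $C$ to each $K_n$ satisfies (1.2);

(b) $K$ is finite-dimensional;

(c) $Y$ is separable, $\operatorname{int}P\ne\emptyset$, and $\{z\in K:v\in C(z)\}$ is closed in $K$, $\forall v\in Y$.

Then (1.1) has a solution in $D$.

**Proof.** Call a finite set $\sigma$ of $C$-l.s.c. functions *safe at $z$* iff $\operatorname{conv}\{q(z):q\in\sigma\}$ misses $W(z)$. Subsets of a safe set are safe. By Lemma 1(i), a set remains safe at $z$ when we add a $C$-l.s.c. function $q$ with $q(z)\in\operatorname{int}C(z)$.

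The points at which $\sigma$ is safe form an open set. To see this, let the compact set $H=\operatorname{conv}\{q(z):q\in\sigma\}$ miss $W(z)$. As $W$ has a closed graph, there is a neighbourhood $V$ of $0$ such that $H+V$ misses $W(z')$ for $z'$ near $z$. Apply Definition 2 with a balanced neighbourhood whose $|\sigma|$-fold sum lies in $V$. For $z'$ near $z$ we obtain
$$\operatorname{conv}\{q(z'):q\in\sigma\}\subseteq H+V+C(z'),$$
and the right side misses $W(z')$.

A *system* is a finite family $\mathcal S$ of pairs $(N,q)$, with $N$ closed in $K$ and $q$ a $C$-l.s.c. function, such that
$$\mathcal S(z)=\{q:(N,q)\in\mathcal S,\ z\in N\}$$
is safe at $z$ for every $z\in K$. Systems can be enlarged as follows.

(∗) *If $E\subseteq K$ is compact, $q$ is $C$-l.s.c., and $q(z)\in\operatorname{int}C(z)$ on $E$, then $\mathcal S\cup\{(N,q)\}$ is a system for some closed neighbourhood $N$ of $E$.*

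Indeed, $\mathcal S(z')\subseteq\mathcal S(z)$ for $z'$ near $z$. So the points $z$ at which $\mathcal S(z)\cup\{q\}$ is safe form an open set containing $E$. Since $K$ is regular, this set contains a closed neighbourhood of $E$.

*Claim.* Let $E\subseteq K$ be compact and $R\subseteq K$. Suppose that for each $z\in E$ some $x\in R$ has $f(z,x)\in\operatorname{int}C(z)$. Then any system $\mathcal S$ extends to a system by finitely many pairs $(N,f(\cdot,x))$, $x\in R$, for which the interiors in $K$ of the sets $N$ cover $E$.

*Case (a).* The sets $\{z\in K_n:f(z,x)\in\operatorname{int}C(z)\}$ are open in $K_n$, by the argument above applied on $K_n$ to the separator $Y\setminus\operatorname{int}C$. Each compact set $E\cap K_n$ is a finite union of compact sets, each contained in one of these open sets with $x\in R$. Thus $E$ is a countable union of compact sets $E_j$, with points $x_j\in R$ such that $f(z,x_j)\in\operatorname{int}C(z)$ on $E_j$. Apply (∗) to $E_1,E_2,\dots$ in turn. Finitely many of the resulting interiors cover $E$.

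*Case (b).* We use the method of disjoint refinements known from selection theory [22]; see also [15]. Regard $K$ as a subset of $\mathbb R^d$. We construct finite families $\mathcal V_0,\dots,\mathcal V_d$ of pairs $(N,f(\cdot,x))$, $x\in R$, with two properties:

- the interiors of the sets of each family cover $E$;
- adding to $\mathcal S$ at most one pair from each family gives a system.

Given $\mathcal V_0,\dots,\mathcal V_{i-1}$, only finitely many systems arise in this way. For $z\in E$, choose $x\in R$ with $f(z,x)\in\operatorname{int}C(z)$. Apply (∗) to $\{z\}$ and each of these systems, and intersect the neighbourhoods obtained. A finite subcover gives $\mathcal V_i$.

For $\rho>0$ and $\eta=1/(3d+3)$, consider the $d+1$ families of cubes
$$\rho\Big(n+\tfrac{i}{d+1}(1,\dots,1)+[\eta,1-\eta]^d\Big),\quad n\in\mathbb Z^d\qquad(i=0,\dots,d).$$
The cubes of one family are disjoint. The interiors of all the cubes cover $\mathbb R^d$, since each coordinate of a point rules out at most one $i$. For small $\rho$, each cube $I$ of the $i$-th family that meets $E$ satisfies $I\cap K\subseteq N$ for some $(N,q)\in\mathcal V_i$. Add one such pair $(I\cap K,q)$ to $\mathcal S$ for each of these finitely many cubes. Every point lies in at most one cube of each family, so the result is a system.

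*Case (c).* Fix $e\in\operatorname{int}P$. Enumerate as $(v_j,k_j)$ all pairs consisting of a member of a countable dense subset of $Y$ and a positive integer. The sets
$$E_j=\{z\in E:v_j-e/k_j\in C(z)\}$$
are compact, and $v_j\in\operatorname{int}C(z)$ on $E_j$. Using (∗), add pairs $(N_j,v_j)$ successively, where $N_j$ is a neighbourhood of $E_j$ and $v_j$ is regarded as a constant function.

Let $z\in E$, and take $x\in R$ with $u=f(z,x)\in\operatorname{int}C(z)$. Choose $k$ with $u-2e/k\in\operatorname{int}C(z)$. Approximating $u-e/k$, we find $j$ with $z\in E_j$ and $u-v_j\in\operatorname{int}P$. By 2°, there is a closed neighbourhood $N\subseteq N_j$ of $z$ on which $f(z',x)\in v_j+C(z')$.

Select finitely many such pairs $(N,f(\cdot,x))$ whose interiors cover $E$, and add only these to the original $\mathcal S$. At any $z'$, a convex combination of the values of the new family is the sum of an element of $C(z')$ and a convex combination of the values of one of the systems just built. By Lemma 1(i), the new family is a system. This proves the Claim.

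Suppose now that (1.1) has no solution in $D$. Apply the Claim to the empty system with $E=D$ and $R=K$. Let $F$ be the finite set of points $x$ used, and put $L=\operatorname{conv}(B\cup F)$. The part of $L$ not covered by the interiors is compact and disjoint from $D$. By 4°, the Claim applies to it with $R=L$.

We obtain a system $\{(N_i,f(\cdot,x_i))\}$ with all $x_i\in L$ and $L\subseteq\bigcup\operatorname{int}N_i$. Let $(\theta_i)$ be a subordinate partition of unity on $\operatorname{conv}\{x_i\}$. Brouwer's theorem gives $z=\sum\theta_i(z)x_i$, so $z\in\operatorname{conv}\{x_i:z\in N_i\}$. Safety at $z$ contradicts 3′. □

**Corollary 1** [1, Theorem 1]. Let (1.2) hold, and let $f$ be coercive and continuous in its first argument. Suppose that $p:K\times K\to Y$ satisfies, for all $x,z\in K$,
$$p(z,x)-f(z,x)\in\operatorname{int}C(z),\qquad p(z,z)\notin\operatorname{int}C(z),$$
and that the sets $\{x:p(z,x)\in\operatorname{int}C(z)\}$ are convex. Then (1.1) has a solution.

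**Proof.** Take $W=Y\setminus\operatorname{int}C$ and $K_n=K$. If 3′ failed, all $f(z,x_i)$ would lie in $\operatorname{int}C(z)$. So would all $p(z,x_i)$, and hence $p(z,z)$. □

We turn to sums $f=g+h$ of Blum–Oettli type.

**Theorem 3.** Assume that:

1° the cone map $C$ has a separator;

2° $Y=\mathbb R^m$, or one of (a), (b), (c) of Theorem 2 holds;

3° $g:K\times K\to Y$ satisfies, for all $x,z\in K$:

- (i) $g(x,x)=0$ and $g(z,x)+g(x,z)\in C(z)$,
- (ii) $g(x,\cdot)$ is a $P$-function and $-g(x,\cdot)$ is $C$-l.s.c.,
- (iii) for each neighbourhood $V$ of $0$, $g(z+t(x-z),x)\in g(z,x)+V+C(z)$ for all small $t>0$;

4° $h:K\times K\to Y$ satisfies, for all $x,z\in K$:

- (i) $h(x,x)=0$,
- (ii) $h(z,\cdot)$ is a $C(z)$-function and $h(\cdot,x)$ is $C$-l.s.c.;

5° $f=g+h$ is coercive, with sets $D$ and $B$.

Then there is $y\in D$ such that
$$g(y,x)+h(y,x)\notin\operatorname{int}C(y),\qquad\forall x\in K.$$

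As in [1, 2], we pass to the Minty bifunction $k(z,x)=h(z,x)-g(x,z)$. The next two lemmas are under the assumptions of Theorem 3.

**Lemma 4.** If $z=\sum t_ix_i$ is a convex combination, then $\sum t_ik(z,x_i)\in-C(z)$.

**Proof.** By 3°(i), $k(z,x_i)\in f(z,x_i)-C(z)$. Since $f(z,\cdot)$ is a $C(z)$-function vanishing at $z$, we have $\sum t_if(z,x_i)\in-C(z)$. □

**Lemma 5.** If $f(z,x)\in\operatorname{int}C(z)$ and $z_t=z+t(x-z)$, then $k(z,z_t)\in\operatorname{int}C(z)$ for all small $t>0$.

**Proof.** The concavity assumptions, with $h(z,z)=g(z_t,z_t)=0$, give
$$h(z,z_t)\in t\,h(z,x)+C(z),\qquad-(1-t)g(z_t,z)\in t\,g(z_t,x)+P.$$
Choose a neighbourhood $V$ of $0$ with $f(z,x)+V+V\subseteq\operatorname{int}C(z)$. For small $t$ we have $-t\,h(z,x)\in V$, and 3°(iii) yields
$$\tfrac{1-t}{t}\,k(z,z_t)\in(1-t)h(z,x)+g(z_t,x)+C(z)\subseteq f(z,x)+V+V+C(z)\subseteq\operatorname{int}C(z).\qquad\square$$

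**Proof of Theorem 3.** Each $k(\cdot,x)$ is $C$-l.s.c. By Lemmas 4 and 1(i), $k$ satisfies 3° of Theorem 1, and hence 3′. By Lemma 5, $k$ is coercive with the same $D$ and $B$. Theorem 1 or Theorem 2 gives $y\in D$ with $k(y,x)\notin\operatorname{int}C(y)$ for all $x\in K$. By Lemma 5, $y$ solves (1.1) for $f$. □

**Remark 1.** Theorem 2 of [1] follows by taking $W=Y\setminus\operatorname{int}C$ and $K_n=K$. Here we read its hemicontinuity assumption as continuity at $t=0$, which is how its proof uses it.

**Remark 2.** If $C$ itself has a closed graph, then 1° and 2° of Theorem 3 hold for $Y=\mathbb R^m$, and also for separable $Y$ when $\operatorname{int}P\ne\emptyset$. This special case is related to Michael's selection theorem [16], applied to the dual cones. Example 1 shows that a general separator does not come from either case of Lemma 1(ii).

## 4. SHARPNESS OF THE ASSUMPTIONS

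Ordering structures often have the form $C=Q\circ u$, where $Q$ is a cone map on a space $\Omega$ of outcomes and $u:K\to\Omega$ is continuous. We determine the semialgebraic $Q$ for which all the resulting problems are solvable.

We use the Tarski–Seidenberg theorem and three facts about semialgebraic sets [23, Chs. 4 and 6]. For the second, see also [19].

- *Definable choice.* A semialgebraic family of nonempty sets has a semialgebraic selection.
- *Fibrewise properties.* If a semialgebraic set $S\subseteq A\times\mathbb R^m$ has closed fibres over the semialgebraic set $A$, then $A$ has a finite semialgebraic partition $(A_i)$ with $S\cap(A_i\times\mathbb R^m)$ closed in $A_i\times\mathbb R^m$. Likewise, a bounded semialgebraic map that is continuous on each fibre is continuous over each part of a finite semialgebraic partition of the base.
- *Frontier inequality.* $\dim(\operatorname{cl}A\setminus A)<\dim A$ for $A\ne\emptyset$.

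Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^m$, and put $Q(z)^*=\{\xi:\xi\cdot c\ge0\ \ \forall c\in Q(z)\}$.

**Theorem 4.** Let $\Omega\subseteq\mathbb R^n$, and let $Q:\Omega\rightrightarrows\mathbb R^m$ be a cone map with semialgebraic graph. The following are equivalent:

(1) $Q$ has a separator.

(2) For all $X$ and $K$, every continuous $u:K\to\Omega$, and all $g,h$ satisfying 3°–5° of Theorem 3 with $C=Q\circ u$, problem (1.1) for $f=g+h$ has a solution.

(3) For every continuous $u:\mathbb B\to\Omega$, there is $y\in\mathbb B$ with $x-y\notin\operatorname{int}Q(u(y))$, $\forall x\in\mathbb B$.

**Proof.** If $W$ is a separator of $Q$, then $W\circ u$ is a separator of $Q\circ u$. So (1) implies (2) by Theorem 3. Statement (3) is the case $K=\mathbb B$, $g(z,x)=x-z$, $h=0$ of (2). It remains to derive (1) from (3).

For $S\subseteq\Omega\times\mathbb R^m$, let $S(z)$ be its fibre over $z$ and $\overline S$ its closure in $\Omega\times\mathbb R^m$. Call a semialgebraic $S$ *controlled* iff there is a semialgebraic map
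$$U:S\times(0,1]\times\mathbb B\to\Omega,\qquad U=U(z,w,\varepsilon,\xi),$$
which is continuous in $\xi$, satisfies $|U-z|\le\varepsilon$, and has the property
$$\xi\in Q(U)^*\ \Longrightarrow\ \xi\in Q(z)^*\ \text{ and }\ \xi\cdot w\le0.\tag{4.1}$$

*Step 1: operations preserving control.* The graph $S_0$ of $-Q$ is controlled, with $U=z$. Semialgebraic subsets of controlled sets are controlled. If $S$ is controlled, so is the set with fibres $S(z)-Q(z)$: for each of its points $(z,w)$, choose semialgebraically $w'\in S(z)\cap(w+Q(z))$, and use $U(z,w',\varepsilon,\xi)$.

We show that $\overline S$ is controlled when $S$ is. For $(z,w)\in\overline S$ and $0<t\le1$, choose $(z_t,w_t)\in S$, semialgebraically in $(z,w,t)$, with $|z_t-z|\le t$ and $|w_t-w|\le t$. Put
$$V(t,\xi)=U(z_t,w_t,t,\xi),\qquad V(0,\xi)=z.$$
Then $|V(t,\xi)-z|\le2t$. For fixed $(z,w)$, the fibrewise property makes $V$ continuous on $(0,\tau]\times\mathbb B$ for small $\tau>0$, and hence on $[0,\tau]\times\mathbb B$. This continuity is a semialgebraic condition on $(z,w,\tau)$. So we may choose such a $\tau\le\varepsilon/2$ semialgebraically in $(z,w,\varepsilon)$. Define
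$$t(\xi)=\min\big\{\tau,\ \tfrac12\max\{0,\xi\cdot w\}\big\},\qquad\overline U(z,w,\varepsilon,\xi)=V(t(\xi),\xi).$$
This map is continuous in $\xi$ and stays within $\varepsilon$ of $z$. If $\xi\cdot w>0$, then $t=t(\xi)>0$ and $\xi\cdot w_t\ge\xi\cdot w-t>0$, so $\xi\notin Q(\overline U)^*$ by (4.1). If $\xi\cdot w\le0$, then $\overline U=z$. In both cases $\overline U$ satisfies (4.1).

*Step 2: a closed controlled set.* Define
$$S_{j+1}(z)=\operatorname{cl}\big(\overline{S_j}(z)-Q(z)\big).$$
By Step 1, every $S_j$ is controlled. Its fibres are closed cones, stable under subtraction of $Q(z)$, and $\overline{S_j}\subseteq S_{j+1}$.

Let $E_j=\{z:\overline{S_j}(z)\ne S_j(z)\}$. Outside $E_j$ we have $S_{j+1}(z)=S_j(z)$. So the closure of the part of $S_{j+1}$ over $\Omega\setminus E_j$ lies in $S_{j+1}$. Partition $E_j$ into finitely many semialgebraic sets $A_i$ over which $S_{j+1}$ is relatively closed. Then
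$$E_{j+1}\subseteq\bigcup_i(\operatorname{cl}A_i\setminus A_i).$$
Thus $\dim E_{j+1}<\dim E_j$ as long as $E_j\ne\emptyset$. Consequently some $S_j$ is closed. Let $W$ be the map with this graph, and let $U$ control it.

*Step 3: $W$ is a separator.* Otherwise $W(z)=\mathbb R^m$ for some $z$. Take $w\in\operatorname{int}Q(z)$, put $u(\xi)=U(z,w,1,\xi)$, and let $y$ be given by (3). Separating $\mathbb B-y$ from $\operatorname{int}Q(u(y))$, we find a unit vector $\xi\in Q(u(y))^*$ with $\xi\cdot(x-y)\le0$ for all $x\in\mathbb B$. This forces $y=\xi$. Now (4.1) gives $\xi\in Q(z)^*$ and $\xi\cdot w\le0$. That is impossible, since $\xi\ne0$ and $w\in\operatorname{int}Q(z)$. □

Enlarging the cones shrinks the solution set of (1.1). One might therefore try to deduce our results from [1] by passing to larger cones that satisfy (1.2). Such cones need not exist, even for two criteria.

**Example 1.** Let $\Gamma$ be the disjoint union of a countably infinite set $\Gamma_0$ and an uncountable set $\Gamma_1$. Let $K$ be the closed unit ball of $\ell^2(\Gamma)$ with the weak topology, and put $A_i=\{e_\gamma/2:\gamma\in\Gamma_i\}$. On $\mathbb R^2$ let $\xi_\lambda(v)=(1-\lambda)v_1+\lambda v_2$. Define
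$$C(z)=\{v:\xi_\lambda(v)\ge0\ \ \forall\lambda\in J(z)\},$$
with $J$, and a function $\varphi$, given by the table.

| $z$ | $J(z)$ | $\varphi(z,\cdot)$ |
|---|---|---|
| in $A_0$ | $[0,2/5]$ | $\xi_{1/3}$ |
| in $A_1$ | $[3/5,1]$ | $\xi_{2/3}$ |
| $0$ | $[1/5,4/5]$ | $\min(\xi_{1/3},\xi_{2/3})$ |
| elsewhere | $[1/5,4/5]$ | $\max(\xi_{1/3},\xi_{2/3})$ |

The cones are pointed and contain $\mathbb R^2_+$. The sets $A_i\cup\{0\}$ are closed, so $\varphi$ is lower semicontinuous. By Lemma 1(iii), $C$ has a separator.

Let $\widetilde C\supseteq C$ be any cone map, and let $v=(1,-1)$. The sets
$$G_0=\{z:v\in\operatorname{int}\widetilde C(z)\},\qquad G_1=\{z:-v\in\operatorname{int}\widetilde C(z)\}$$
are disjoint, and $A_i\subseteq G_i$. If $\widetilde C$ satisfied (1.2), both would be open. For each $\gamma\in\Gamma_0$, we would then have $(e_\gamma+e_\delta)/2\in G_0$ for all but finitely many $\delta$. Some $\delta\in\Gamma_1$ would therefore work for every $\gamma\in\Gamma_0$. These points accumulate at $e_\delta/2\in G_1$, a contradiction. Nor can $\widetilde C$ have a closed graph, since $\widetilde C(0)$ would then contain both $v$ and $-v$ in its interior.

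Finally, fix $\gamma\in\Gamma_0$ and take $f(z,x)=(x_\gamma-z_\gamma)v$. Theorem 1 applies. Every point outside $A_0\cup A_1$ solves (1.1), whereas $e_\gamma/2$ does not. So the solution set need not be closed under our assumptions.

**Example 2.** Theorem 1 fails for general Banach spaces $Y$, and so does Theorem 2 without (a)–(c). Let $K$ be the set of Borel probability measures on $[0,1]$, with the weak* topology. Let $Y$ be the space of finite signed Borel measures, with the variation norm. Put $f(z,x)=x$ and
$$\psi(z,\nu,a)=\|\nu\|-2\|(\nu-az)^+\|,\qquad W(z)=\{\nu:\psi(z,\nu,a)\ge a\text{ for some }a\ge0\}.$$
The mass of the positive part is weak* lower semicontinuous, so $\psi$ is upper semicontinuous. Since $a\le\|\nu\|$ in the definition of $W$, its graph is closed. Each $W(z)$ is a cone, and it contains $z$, with $a=1$.

For each $z$ choose $s=s(z)\in[0,1]$ with $z(\{s\})=0$, and let
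$$C(z)=\{\lambda(\delta_s+\eta):\lambda\ge0,\ \|\eta\|\le1/4\}.$$
We have $\psi(z,\nu-\lambda\delta_s,a)=\psi(z,\nu,a)+\lambda$, and $\psi$ is 3-Lipschitz in $\nu$. Hence $W(z)-C(z)\subseteq W(z)$. Also $\psi(z,\delta_s,a)=-1$, so $W(z)\ne Y$.

Thus 1°–4° of Theorem 1 hold, with $D=B=K$. Nevertheless $f(z,\delta_{s(z)})\in\operatorname{int}C(z)$ for every $z$.

In this example $f(z,z)\ne0$. We do not know whether assumption 2° can be removed from Theorem 3.

## 5. STRONGLY NONLINEAR VECTOR VARIATIONAL INEQUALITIES

Given $T,A:K\to L(X,Y)$, the problem is to find $y\in K$ with
$$\langle T(y)-A(y),x-y\rangle\notin\operatorname{int}C(y),\qquad\forall x\in K.\tag{5.1}$$
Its scalar form is due to Noor [17]. The vector form was treated under (1.2) in [1].

**Theorem 5.** Let $K$ be a nonempty, weakly compact, convex subset of a Banach space $X$, equipped with the weak topology, and let $Y=\mathbb R^m$. Assume that:

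1° the cone map $C$ has a separator;

2° $\langle T(z)-T(x),x-z\rangle\in C(z)$, $\forall x,z\in K$;

3° $\langle T(z+t(x-z)),x-z\rangle\to\langle T(z),x-z\rangle$ as $t\downarrow0$, $\forall x,z\in K$;

4° $A$ is continuous from $K$ to the operator norm.

Then (5.1) has a solution.

**Proof.** Put $g(z,x)=\langle T(z),x-z\rangle$ and $h(z,x)=-\langle A(z),x-z\rangle$. Both vanish on the diagonal and are affine and weakly continuous in the second argument. Since $K$ is bounded, 4° makes $h(\cdot,x)$ weakly continuous. Assumptions 2° and 3° give the remaining conditions on $g$. Theorem 3 now applies with $D=B=K$. □
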